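\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\reals}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{AdaSub under Gradient Noise: Exact Convergence Thresholds and Tight Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when, and how fast, the stochastic subspace Newton iteration behind AdaSub converges on smooth, strongly convex problems. Its published analysis asserts that $O(\xi\kappa^4\log(1/\epsilon))$ iterations suffice, where $\kappa$ is the condition number and $\xi$ is the growth constant of the stochastic gradients. We show that the iteration can in fact diverge for every step size once $\xi$ exceeds a threshold, which we find in closed form. Below the threshold, we replace $\kappa^4$ by $\kappa^2$ and prove a matching lower bound. Regularization raises the threshold and gives $O(\xi\kappa\log(1/\epsilon))$ iterations for every $\xi$. For quadratics, and for accurately sampled Lipschitz Hessians, we find a second exact threshold that admits about $\sqrt{\kappa}$ times more gradient variance. The convergence bounds also cover truncated Newton-CG.
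\end{abstract}

\section{Introduction}
Second-order information can speed up the training of ill-conditioned models, but a full Newton step is rarely affordable. A common compromise is to minimize a sampled quadratic model over a small subspace that contains the stochastic gradient. Hessian-free optimization \cite{Martens} uses a Krylov subspace. The AdaSub method of Galv\~ao da Mata and Andersen \cite{AdaSub} uses the span of the most recent stochastic gradients.

Such a step is a preconditioned stochastic gradient step. If the preconditioner is independent of the current gradient, its behavior is well understood \cite{BCN,BBN,Meng}. Under the strong growth condition $\E\|g\|^2\le\xi\|\nabla f\|^2$, the standard argument for full-space Newton steps gives $O(\xi\kappa^3\log(1/\epsilon))$ iterations. Theorem~1 in \cite{AdaSub} asserts the bound $O(\xi\kappa^4\log(1/\epsilon))$ for subspace steps. Its proof treats the preconditioner as independent of the gradient, although the subspace is built from that gradient.

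Dependence of this kind is known to be harmful for adaptive and normalized step sizes \cite{LiOrabona,Faw}, and Tatzel et al.\ \cite{Tatzel} have documented the bias of minibatch quadratic models along conjugate gradient (CG) directions. The closest convergence result that we know of is due to Lapucci and Pucci \cite{LapucciPucci}, who allow correlated directions subject to a covariance condition. With constants that are valid over our whole problem class, their condition requires $\xi-1<1/(\kappa-1)$ for unregularized steps. We are not aware of an earlier sharp condition or tight rate for these steps. Our contributions are as follows:
\begin{enumerate}
\item We find the exact value of $\xi$ below which the iteration converges for every choice of subspaces, for each condition number and each amount of regularization. In particular, \cite[Theorem~1]{AdaSub} is false as stated.
\item Below this value, we determine the worst-case linear rate up to an absolute constant, and the small-step noise floor exactly (Theorems~\ref{t-main} and~\ref{t-lower}). The factor $\kappa^4$ improves to $\kappa^2$ without regularization and to $\kappa$ with it.
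\item For accurate Hessians, we find a second exact threshold (Theorems~\ref{t-accurate} and~\ref{t-lower}). It raises the admissible relative variance $\xi-1$ from about $4/\kappa$ to about $4/\sqrt\kappa$.
\item We show that a long enough window of past gradients removes the threshold for quadratics, whereas no window length does so in general (Theorems~\ref{t-memory} and~\ref{t-window}).
\end{enumerate}

\section{Subspace Minimization with Noisy Gradients}
Let $g_k$ and $H_k$ be a stochastic gradient and a symmetric stochastic Hessian of $f\colon\reals^n\to\reals$ at $w_k$. We fix a step size $\eta>0$ and a regularization parameter $\alpha\ge0$, put $A_k=H_k+\alpha I$, and study the iteration
\begin{equation}\label{e-iter}
w_{k+1}=w_k-\eta d_k,\quad d_k=V_k(V_k^TA_kV_k)^{-1}V_k^Tg_k,
\end{equation}
where $V_k$ has orthonormal columns and $g_k\in\Range(V_k)$. The proof in \cite{AdaSub} concerns $\alpha=0$. The algorithm proposed there uses the \emph{window rule}
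\begin{equation}\label{e-window}
\Range(V_k)=\Span\{g_j : \max(0,k-m+1)\le j\le k\}.
\end{equation}
CG applied to $A_kd=g_k$, started at zero and stopped after any positive number of steps, also yields a direction of the form \eqref{e-iter}.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|x\|_A^2=x^TAx$. The step $d$ is the unique vector in $\Range(V)$ whose residual $g-Ad$ is orthogonal to $\Range(V)$. Hence
\begin{equation}\label{e-orth}
g^TAd=\|g\|^2,\qquad \|d\|_A^2=g^Td.
\end{equation}
Conversely, any $d$ that satisfies \eqref{e-orth} is the step for $\Span(g,d)$.

\subsection{Bias of the Subspace Step}\label{ss-bias}
Let $f$ be the average of $f_i(w)=\frac12w^TQ_iw$, $i=1,2,3$, where
\[
Q_1=\begin{bmatrix}45&0\\0&1\end{bmatrix},\qquad
Q_{2,3}=\begin{bmatrix}-9&\pm27\\ \pm27&1\end{bmatrix}.
\]
Let $g_k$ be the gradient of a uniformly drawn component, and let $H_k=\nabla^2f=\diag(9,1)$ and $\alpha=0$. The average of the $Q_i^2$ is $\diag(1215,487)$, so strong growth holds with $\xi=487$, and all assumptions of \cite{AdaSub} are met with zero noise at the optimum.

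At $w_0=(1,0)$, the rule \eqref{e-window} gives $d_0=(5,0)$ or $d_0=(-5,\pm15)$. Thus $\E w_1=(1+5\eta/3)w_0$, and convexity gives $\E f(w_1)>f(w_0)$ for all $\eta>0$. This contradicts \cite[Theorem~1]{AdaSub}, which promises a decrease.

\subsection{Two Noise Thresholds}
Suppose that $\mu I\preceq H_k\preceq LI$ with $0<\mu<L$, and define
\begin{gather*}
\kappa=L/\mu,\qquad \mu_\alpha=\mu+\alpha,\qquad L_\alpha=L+\alpha,\\
\kappa_\alpha=L_\alpha/\mu_\alpha,\qquad r=\sqrt{\kappa_\alpha},\qquad \gamma=r\mu_\alpha .
\end{gather*}
The two thresholds are
\[
\xi_1=\begin{cases}\dfrac{4r}{(r-1)^2}, & r\le2+\sqrt5,\\[2ex]
\dfrac{(r-1)^2}{(r-1)^2-4}, & r>2+\sqrt5,\end{cases}
\qquad \xi_2=\frac{(r+1)^2}{(r-1)^2}.
\]
Both are continuous and decreasing in $r$. We refer to the two ranges of $r$ as the first and the second case.

For comparison, the usual eigenvalue argument gives $\|d-c_+g\|\le c_-\|g\|$ with $c_\pm=(\mu_\alpha^{-1}\pm L_\alpha^{-1})/2$. This ensures expected descent if $\xi<\xi_0=(\kappa_\alpha+1)^2/(\kappa_\alpha-1)^2$. We have $\xi_0<\xi_1<\xi_2$; for $\kappa_\alpha=4$, the three values are $25/9$, $8$, and $9$. As $\kappa_\alpha\to\infty$, both $\xi_0-1$ and $\xi_1-1$ are asymptotic to $4/\kappa_\alpha$, while $\xi_2-1$ is asymptotic to $4/\sqrt{\kappa_\alpha}$.

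The next lemma derives the thresholds from a weighted sum of the equations \eqref{e-orth}. Combining quadratic constraints with multipliers, and reading worst cases off the conditions for equality, is a technique from performance estimation \cite{DroriTeboulle,deKlerk}.

\begin{lemma}\label{l-step}
Fix $A$ with $\mu_\alpha I\preceq A\preceq L_\alpha I$. Let $g$ and $d$ be random vectors that satisfy \eqref{e-orth}, with $\E g=u$ and $\E\|g-u\|^2=s^2<\infty$. Put $\bar d=\E d$, $p=u^T\bar d$, and $q=u^T(A+\gamma I)\bar d$. Then
\begin{align}
p&\ge\frac{c}{L_\alpha}\Big(\|u\|^2-\frac{s^2}{\xi_1-1}\Big),\label{e-p}\\
q&\ge\|u\|^2-\frac{s^2}{\xi_2-1}+\gamma\|\bar d\|_A^2,\label{e-q}\\
\E\|d\|_A^2&\le2p+s^2/\mu_\alpha,\label{e-p2}\\
\frac\gamma2\E\|d\|_A^2&\le q-\|u\|^2+\Big(1+\frac2{\xi_2-1}\Big)s^2,\label{e-q2}
\end{align}
where $c\in[1/2,1]$ depends only on $r$. Moreover,
\begin{equation}\label{e-nine}
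\kappa_\alpha(\xi-1)\le9\xi\quad\text{for }1\le\xi\le\xi_1 .
\end{equation}
\end{lemma}
\begin{proof}
Replacing $A$ by $A/\mu_\alpha$ and $d$ by $\mu_\alpha d$, we may assume that $\mu_\alpha=1$ and $\gamma=r$. Then $\|d\|\le\|g\|$, so all moments below exist. Let $e=g-u$, $\tilde d=d-\bar d$, and $b\ge r$. By \eqref{e-orth},
\begin{equation}\label{e-comb}
g^T(A+bI)d=\|g\|^2+b\|d\|_A^2 .
\end{equation}
Taking expectations gives
\begin{align*}
u^T(A+bI)\bar d={}&\|u\|^2+b\|\bar d\|_A^2\\
&+\E\big[\|e\|^2+b\|\tilde d\|_A^2-e^T(A+bI)\tilde d\,\big].
\end{align*}
The minimum of the bracket over $\tilde d$ is $-e^T(A-bI)^2A^{-1}e/(4b)$. Since $b\ge r$, the convex function $h\mapsto(h-b)^2/h$ attains its maximum over $[1,r^2]$ at $h=1$. Therefore
\begin{equation}\label{e-key}
u^T(A+bI)\bar d\ge\|u\|^2+b\|\bar d\|_A^2-\frac{(b-1)^2}{4b}s^2 .
\end{equation}
The choice $b=r$ proves \eqref{e-q}.

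Next, $(A-rI)^2A^{-1}\preceq(r-1)^2I$ and Young's inequality give
\[
u^T(A-rI)\bar d\le b\|\bar d\|_A^2+\frac{(r-1)^2}{4b}\|u\|^2 .
\]
Subtracting this from \eqref{e-key}, we obtain
\[
(b+r)p\ge\frac{4b-(r-1)^2}{4b}\|u\|^2-\frac{(b-1)^2}{4b}s^2 .
\]
We now choose
\begin{equation}\label{e-b}
b=\max\{r,\ (r-1)^2/2-1\},
\end{equation}
which equals $r$ precisely in the first case. In both cases, $4b-(r-1)^2=(\xi_1-1)(b-1)^2$. Thus \eqref{e-p} holds with $c=r^2(4b-(r-1)^2)/(4b(b+r))$. In the two cases, this is
\[
c=1-\frac{(r-3)^2}{8}\quad\text{and}\quad c=\frac{r^2(r-3)}{r^2(r-3)+r+1},
\]
respectively, so $c\in[1/2,1]$. The quantity $r^2(1-1/\xi_1)$ equals $2rc$ in the first case and $4r^2/(r-1)^2$ in the second. Both are less than $9$, which gives \eqref{e-nine}.

The bound \eqref{e-p2} follows from $\E\|d\|_A^2=p+\E e^Td$ and $2e^Td\le\|e\|^2+\|d\|_A^2$. Finally, \eqref{e-comb} with $b=r$ gives
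\[
q=\|u\|^2+s^2+r\E\|d\|_A^2-\E e^T(A+rI)d .
\]
Since $(A+rI)^2A^{-1}\preceq(r+1)^2I$, the last expectation is at most $\frac r2\E\|d\|_A^2+\frac{(r+1)^2}{2r}s^2$. This proves \eqref{e-q2}, because $(r+1)^2/(2r)=2+2/(\xi_2-1)$.
\end{proof}

\section{Analysis}
Let $f$ be twice continuously differentiable with minimizer $w^\star$, and let $\Delta_k=f(w_k)-f(w^\star)$. We write $\E_k$ for the expectation given the history before $g_k$ and $H_k$ are drawn. Unless stated otherwise, $V_k$ may be any measurable function of that history, $g_k$, and $H_k$, subject to $g_k\in\Range(V_k)$. We use three assumptions.

\begin{assumption}\label{a-1}
We have $\mu I\preceq\nabla^2f(w)\preceq LI$ for all $w$.
\end{assumption}
\begin{assumption}\label{a-2}
Given the history, $g_k$ and $H_k$ are independent, $\E_kg_k=\nabla f(w_k)$, and $\mu I\preceq H_k\preceq LI$.
\end{assumption}
\begin{assumption}\label{a-3}
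For some $\xi\ge1$ and $\sigma\ge0$,
\[
\E_k\|g_k\|^2\le\xi\|\nabla f(w_k)\|^2+\sigma^2 .
\]
\end{assumption}

Assumption~\ref{a-1} gives the standard inequalities
\begin{equation}\label{e-pl}
2\mu\Delta_k\le\|\nabla f(w_k)\|^2\le2L\Delta_k .
\end{equation}
The first two assumptions are those of \cite{AdaSub}. The third assumption in \cite{AdaSub} includes strong growth, so it implies ours with $\sigma=0$. If only its other inequality $\E_k\|g_k\|^2\le2\xi L\Delta_k+\sigma^2$ is retained, ours holds with $\xi\kappa$ in place of $\xi$. We define
\[
\theta_i=\frac{\xi-1}{\xi_i-1}\quad(i=1,2),\qquad
\nu_1=\frac{(1-\theta_1)^2}{\xi\kappa\kappa_\alpha}.
\]

\begin{theorem}\label{t-main}
Let Assumptions~\ref{a-1}--\ref{a-3} hold with $\xi<\xi_1$. Let $\eta=\omega(1-\theta_1)\mu_\alpha/(10\xi L)$ with $\omega\in(0,1/2]$. Then the iteration \eqref{e-iter} satisfies
\begin{align*}
\E\Delta_k\le{}&\Big(1-\frac{\omega\nu_1}{20}\Big)^k\Delta_0\\
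&+\frac{\sigma^2}{2\mu(1-\omega)}\Big(\frac1{\xi_1-\xi}+\frac{\omega\kappa_\alpha}{10\xi}\Big).
\end{align*}
\end{theorem}
\begin{proof}
Condition on the history and on $H_k$, and denote this expectation by $\E'$. By Assumptions~\ref{a-2} and~\ref{a-3}, Lemma~\ref{l-step} applies with $A=A_k$, $u=\nabla f(w_k)$, and $s^2\le(\xi-1)\|u\|^2+\sigma^2$. Put $t=\eta L/\mu_\alpha=\omega(1-\theta_1)/(10\xi)<1$. Smoothness, \eqref{e-p2}, \eqref{e-p}, and $c\ge1/2$ give
\begin{align*}
\Delta_k-\E'\Delta_{k+1}&\ge\eta p-\frac{\eta t}2\E'\|d_k\|_A^2\\
&\ge\eta\Big[(1-t)p-\frac{ts^2}{2\mu_\alpha}\Big]\\
&\ge\frac{\eta c}{L_\alpha}\Big[(1-t)\Big(\|u\|^2-\frac{s^2}{\xi_1-1}\Big)-t\kappa_\alpha s^2\Big].
\end{align*}
We insert the bound on $s^2$. By \eqref{e-nine}, the coefficient of $\|u\|^2$ in the bracket is
\[
(1-t)(1-\theta_1)-t\kappa_\alpha(\xi-1)\ge1-\theta_1-10t\xi ,
\]
and the right-hand side equals $(1-\theta_1)(1-\omega)$. Hence
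\begin{align}
\Delta_k-\E_k\Delta_{k+1}\ge\frac{\eta c}{L_\alpha}\Big[&(1-\theta_1)(1-\omega)\|u\|^2\notag\\
&-\Big(\frac1{\xi_1-1}+t\kappa_\alpha\Big)\sigma^2\Big].\label{e-descent}
\end{align}
Let $F$ be the last term in the statement of the theorem. Using \eqref{e-pl} and $(1-\theta_1)(\xi_1-1)=\xi_1-\xi$, we get
\[
\E_k\Delta_{k+1}\le(1-\rho)\Delta_k+\rho F,\qquad \rho=c(1-\omega)\omega\nu_1/5 .
\]
Since $\omega\nu_1/20\le\rho<1$, the claim follows by induction.
\end{proof}

For $\alpha=\sigma=0$ and $\theta_1$ bounded away from $1$, the theorem gives $O(\xi\kappa^2\log(1/\epsilon))$ iterations. Since $\xi_1\to\infty$ as $\alpha\to\infty$, regularization covers every noise level.

\begin{corollary}\label{c-reg}
Let Assumptions~\ref{a-1}--\ref{a-3} hold with any $\xi\ge1$. If $\eta=1$ and $\alpha\ge25\xi L$, then
\[
\E\Delta_k\le\Big(1-\frac{\mu}{3\alpha}\Big)^k\Delta_0+\frac{2\kappa\sigma^2}{\alpha}.
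\]
\end{corollary}
\begin{proof}
With $a=\alpha/L$, we have $\kappa_\alpha\le1+1/a$ and $r-1\le1/(2a)$. Thus $\xi_1\ge16a^2$, $\xi_1-\xi\ge15a^2$, and $\theta_1<0.01$. The step size $\eta=1$ corresponds to $\omega=10\xi L/((1-\theta_1)\mu_\alpha)<1/2$. Then $\omega\nu_1/20=(1-\theta_1)\mu/(2L_\alpha)\ge\mu/(3\alpha)$, and
\[
F\le\frac{\sigma^2}\mu\Big(\frac1{15a^2}+\frac{\kappa_\alpha}{(1-\theta_1)a}\Big)\le\frac{2\sigma^2}{\mu a}.\qedhere
\]
\end{proof}

Choosing $\alpha=\max(25\xi L,4\kappa\sigma^2/\epsilon)$ gives $\E\Delta_k\le\epsilon$ after
\[
O\Big(\Big(\xi\kappa+\frac{\kappa\sigma^2}{\mu\epsilon}\Big)\log\frac{2\Delta_0}\epsilon\Big)
\]
iterations. The bound asserted in \cite{AdaSub} has $\kappa^4$ and $\kappa^3$ in place of the two factors $\kappa$.

Theorem~\ref{t-main} includes the layerwise variant in \cite{AdaSub} with a common $\alpha$. Indeed, the block-diagonal part of $H_k$ obeys the same eigenvalue bounds, and the direct sum of the layer subspaces contains $g_k$.

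The inequality \eqref{e-descent} does not use convexity. If $f$ is only $L$-smooth, $\|H_k\|\le L$, and $\alpha>L$, it holds with $\mu_\alpha=\alpha-L$. For $\sigma=0$, summation then gives
\[
\frac1K\sum_{k<K}\E\|\nabla f(w_k)\|^2\le\frac{4L_\alpha(f(w_0)-\inf f)}{\eta(1-\theta_1)K}.
\]

\subsection{Accurate Hessians}
For $\xi>\xi_1$, the objective can increase in expectation even when $H_k$ is exact. Nevertheless, a combination of the objective and the squared gradient norm keeps decreasing up to $\xi_2$.

\begin{theorem}\label{t-accurate}
Let Assumptions~\ref{a-1}--\ref{a-3} hold with $\sigma=0$ and $\xi<\xi_2$. With $\Lambda$ as specified below, let
\[
0<\eta\le\frac{(1-\theta_2)\gamma}{16\xi\Lambda},\qquad \nu_2=\frac{\eta(1-\theta_2)\mu}{4\gamma}.
\]
\begin{enumerate}
\item[(a)] If $f$ is quadratic, $H_k=\nabla^2f$, and $\Lambda=L$, then $\E\Delta_k\le r(1-\nu_2)^k\Delta_0$.
\item[(b)] Suppose that $\nabla^2f$ is $M$-Lipschitz and that
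\[
\E_k\|H_k-\nabla^2f(w_k)\|^2\le(1-\theta_2)\gamma\mu_\alpha .
\]
Let $\delta\in(0,1)$ and $\Lambda=L\kappa_\alpha+(M/\mu_\alpha)\sqrt{L_\alpha\Delta_0/\delta}$. With probability at least $1-\delta$, we have $\Delta_k\le r(1-\nu_2)^k\Delta_0/\delta$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\Delta_0>0$. Define
\[
\Psi(w)=\tfrac12\|\nabla f(w)\|^2+(\alpha+\gamma)(f(w)-f(w^\star)),
\]
and write $\Psi_k=\Psi(w_k)$ and $u=\nabla f(w_k)$. By \eqref{e-pl},
\begin{equation}\label{e-psi}
(\mu_\alpha+\gamma)\Delta_k\le\Psi_k\le(L_\alpha+\gamma)\Delta_k,\quad \Psi_k\le\frac\gamma\mu\|u\|^2 ,
\end{equation}
and the ratio $(L_\alpha+\gamma)/(\mu_\alpha+\gamma)$ equals $r$.

We apply Lemma~\ref{l-step} conditionally, as before. By \eqref{e-q},
\begin{equation}\label{e-qq}
q\ge(1-\theta_2)\|u\|^2+\gamma\|\bar d\|_A^2 .
\end{equation}
Together with \eqref{e-q2} and $\theta_2<1$, this gives
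\begin{equation}\label{e-dd}
\E'\|d_k\|_A^2\le\frac2\gamma\big(q+\xi\|u\|^2\big)\le\frac{4\xi q}{(1-\theta_2)\gamma}.
\end{equation}
Let $D=\nabla^2f(w_k)-H_k$, so that $\nabla\Psi(w_k)=(A+\gamma I+D)u$. By Young's inequality and \eqref{e-qq},
\begin{align*}
\nabla\Psi(w_k)^T\bar d&\ge q-\frac\gamma2\|\bar d\|_A^2-\frac{\|D\|^2\|u\|^2}{2\gamma\mu_\alpha}\\
&\ge\frac q2+\frac12\Big(1-\theta_2-\frac{\|D\|^2}{\gamma\mu_\alpha}\Big)\|u\|^2 .
\end{align*}
Averaging over $H_k$ yields $\E_k\nabla\Psi(w_k)^Td_k\ge\E_kq/2$. Suppose for now that, for all $z$,
\begin{equation}\label{e-smooth}
\Psi(w_k-z)\le\Psi_k-\nabla\Psi(w_k)^Tz+\Lambda\|z\|_{A_k}^2 .
\end{equation}
Then \eqref{e-dd} and the bound on $\eta$, followed by \eqref{e-qq} and \eqref{e-psi}, give
\begin{equation}\label{e-contract}
\E_k\Psi_{k+1}\le\Psi_k-\frac\eta4\E_kq\le(1-\nu_2)\Psi_k .
\end{equation}

In (a), $\Psi$ is quadratic with Hessian $H_k(A_k+\gamma I)$. This is at most $2LA_k$, because $h\gamma\le hL_\alpha\le L(h+\alpha)$ for $h\in[\mu,L]$. Hence \eqref{e-smooth} holds, and (a) follows from \eqref{e-contract} and \eqref{e-psi}.

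In (b), $\nabla f(w_k-z)=u-\bar Hz$, where the averaged Hessian $\bar H$ satisfies $\|\bar H\|\le L$ and $\|\bar H-\nabla^2f(w_k)\|\le M\|z\|/2$. The first-order Taylor remainder of $\Psi$ is therefore at most
\[
\tfrac12\big(M\|u\|+L^2+(\alpha+\gamma)L\big)\|z\|^2
\le\Big(\frac{M\|u\|}{2\mu_\alpha}+L\kappa_\alpha\Big)\|z\|_{A_k}^2 .
\]
If $\Psi_k\le\Psi_0/\delta$, then $\|u\|^2\le4L_\alpha\Delta_0/\delta$, so \eqref{e-smooth} holds. Let $Z_k=(1-\nu_2)^{-k}\Psi_k$, and let $T$ be the first $k$ with $Z_k>\Psi_0/\delta$. By \eqref{e-contract}, $Z_{\min(k,T)}$ is a nonnegative supermartingale. Markov's inequality gives $\Pr(T\le k)\le\delta$ for every $k$, and (b) follows from \eqref{e-psi}.
\end{proof}

In (a), the largest step size gives $\nu_2=(1-\theta_2)^2/(64\xi\kappa)$, even without regularization. To compare the thresholds, suppose that $\alpha=0$ and that $g_k$ averages independent samples of relative variance $v$. For large $\kappa$, Theorem~\ref{t-main} needs a batch of about $v\kappa/4$ samples, whereas Theorem~\ref{t-accurate} needs about $v\sqrt\kappa/4$.

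\subsection{Long Windows of Past Gradients}
The average of many recent stochastic gradients is close to the true gradient. For quadratics, this removes the restriction on $\xi$.

\begin{theorem}\label{t-memory}
Let Assumptions~\ref{a-1}--\ref{a-3} hold with $\sigma=0$ and any $\xi\ge1$. Let $f$ be quadratic, $H_k=\nabla^2f=H$, and $\alpha=0$. If the rule \eqref{e-window} is used with $m\ge64\kappa\xi^2$ and $\eta\le1/(8m\kappa\xi)$, then for all $k\ge m-1$,
\[
\E\|\nabla f(w_{k+1})\|^2\le(1-\eta)\E\|\nabla f(w_k)\|^2 .
\]
\end{theorem}
\begin{proof}
Write $|x|=(\E\|x\|^2)^{1/2}$, $u_j=\nabla f(w_j)$, and $y_j=g_j-Hd_j$. By \eqref{e-orth},
\[
\|g_j\|^2+\|y_j\|^2=\|Hd_j\|^2\le Lg_j^Td_j\le\kappa\|g_j\|^2 .
\]
Since $u_{j+1}=u_j-\eta Hd_j$, we get $|u_{j+1}-u_j|\le\beta|u_j|$ with $\beta=\eta\sqrt{\kappa\xi}\le1/(8m)$. Hence $|u_j|\le(1-\beta)^{-m}|u_k|\le\frac87|u_k|$ for $k-m<j\le k$.

Let $\bar g$ be the average of the $m$ gradients in the window. The errors $g_j-u_j$ are martingale differences, so
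\[
|u_k-\bar g|\le\tfrac87\big(m\beta+\sqrt{\xi/m}\big)|u_k| .
\]
The residual $y_k$ is orthogonal to $\bar g$, and $|y_k|\le\sqrt{\kappa\xi}\,|u_k|$. Thus
\[
\E u_k^Ty_k\le\tfrac87\big(m\eta\kappa\xi+\xi\sqrt{\kappa/m}\big)|u_k|^2\le\tfrac27|u_k|^2 .
\]
Expanding $u_{k+1}=u_k-\eta(g_k-y_k)$ now gives
\[
|u_{k+1}|^2\le\big(1-2\eta+\tfrac47\eta+\eta^2\kappa\xi\big)|u_k|^2\le(1-\eta)|u_k|^2 .\qedhere
\]
\end{proof}

\section{Worst-Case Examples}
We now show that the two thresholds, as well as the rate and the limiting noise floor in Theorem~\ref{t-main}, cannot be improved. An \emph{instance} is a starting point and an average $f$ of $N\le3$ infinitely differentiable functions $f_i$ for which Assumptions~\ref{a-1}--\ref{a-3} hold at every point. Here $g_k$ is the gradient of a uniformly drawn component, and $H_k=\nabla^2f(w_k)$. Instances with $\sigma=0$ satisfy all assumptions of \cite{AdaSub}.

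\subsection{Prescribing Gradients and Hessians}
A standard logarithmic cutoff lets us choose the data seen by the iteration one point at a time.

\begin{lemma}\label{l-realize}
Let $X\subset\reals^n\setminus\{0\}$ have no accumulation point in $\reals^n$. Let $Q$ and $H_x$, $x\in X$, be symmetric with eigenvalues in $(\mu,L)$. For each $x\in X$, let $e_{x,1},\dots,e_{x,N}$ sum to zero, and suppose that they either all vanish or satisfy
\[
\frac1N\sum_{i}\|e_{x,i}\|^2<(\xi-1)\|Qx\|^2+\sigma^2 .
\]
Then there is an instance with $w^\star=0$ and $f(0)=0$ such that
\[
f(x)=\tfrac12x^TQx,\quad \nabla f_i(x)=Qx+e_{x,i},\quad \nabla^2f(x)=H_x
\]
for $x\in X$. If $H_x=Q$ for all $x$, then $f$ is quadratic.
\end{lemma}
\begin{proof}
Fix a smooth $\chi\colon\reals\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $\varepsilon\in(0,1)$, let $\chi_\varepsilon(z)=\chi(\varepsilon\log(\|z\|/\varepsilon))$ and $\chi_\varepsilon(0)=1$. This function is smooth, equals $1$ near $0$, and vanishes for $\|z\|\ge\varepsilon$. For a constant $C$,
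\[
\|\nabla\chi_\varepsilon(z)\|\le C\varepsilon/\|z\|,\qquad \|\nabla^2\chi_\varepsilon(z)\|\le C\varepsilon/\|z\|^2 .
\]
Take $\varepsilon_x<1$ smaller than a third of the distance from $x$ to the rest of $X\cup\{0\}$. With $z=w-x$, define
\begin{align*}
f_i(w)={}&\tfrac12w^TQw\\
&+\sum_{x\in X}\chi_{\varepsilon_x}(z)\big(e_{x,i}^Tz+\tfrac12z^T(H_x-Q)z\big).
\end{align*}
The summands are supported on a locally finite family of disjoint balls, and the required values at $x$ are attained. On the ball around $x$, uniformly as $\varepsilon_x\to0$,
\begin{align*}
\nabla^2f&=(1-\chi_{\varepsilon_x})Q+\chi_{\varepsilon_x}H_x+O(\varepsilon_x),\\
\nabla f&=Qx+O(\varepsilon_x),\\
\|\nabla f_i-\nabla f\|&\le(1+C\varepsilon_x)\|e_{x,i}\| .
\end{align*}
The assumptions therefore hold on this ball when $\varepsilon_x$ is small. Outside the balls, $f_i(w)=\frac12w^TQw$ for all $i$.
\end{proof}

\subsection{Two-Dimensional Subspaces}
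\begin{theorem}\label{t-lower}
Fix $0<\mu<L$, $\alpha\ge0$, $\xi\ge1$, $\eta>0$, and an integer $K\ge1$. In each of the following situations, there are an instance and a choice of subspaces of dimension at most two for which the conclusion holds on every sample path.
\begin{enumerate}
\item[(a)] If $\sigma=0$ and $\xi>\xi_1$, then $\Delta_k\to\infty$ geometrically.
\item[(b)] If $\sigma=0$ and $\xi>\xi_2$, the same holds with a quadratic $f$.
\item[(c)] If $\sigma=0$, $\xi\le\xi_1$, and $\nu_1<1/16$, then
\[
\Delta_k\ge\tfrac12(1-16\nu_1)^k\Delta_0>0\quad\text{for }k\le K .
\]
\item[(d)] If $\sigma>0$, $\xi<\xi_1$, $\eta<L_\alpha/(2\mu)$, and $\epsilon\in(0,1)$, then
\[
\Delta_k\ge\Delta_0\ge\frac{(1-\epsilon)\sigma^2}{2\mu(\xi_1-\xi)}\quad\text{for }k\le K .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We first move $\mu$ and $L$ slightly toward each other and multiply $\xi-1$ and $\sigma$ by a number slightly less than $1$. The hypotheses persist, since the thresholds are continuous and decreasing in $r$. The factors $1/2$ and $1-\epsilon$ absorb the change in the conclusions. Data that obey non-strict bounds for the new parameters satisfy the conditions of Lemma~\ref{l-realize} for the old ones. We may therefore work with non-strict bounds.

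We will prescribe data and a subspace rule at every $x\ne0$ and let $X$ be the set of reachable points. In (c) and (d), we stop at time $K$, so $X$ is finite. In (a) and (b), geometric growth ensures that $X$ has no accumulation point.

\emph{Step 1: extremal steps.} A \emph{pattern} consists of a diagonal matrix $A$ with entries in $[1,r^2]$ and vectors $u,\bar d,e,\tilde d$ with $\|u\|=1$. We require that the supports of $u,\bar d$ be disjoint from those of $e,\tilde d$, and that $g=u+e$ and $d=\bar d+\tilde d$ satisfy \eqref{e-orth}. Then $u-e$ and $\bar d-\tilde d$ satisfy \eqref{e-orth} as well. We write $p=u^T\bar d$ and $\ell=\|\bar d\|^2+\|\tilde d\|^2$.

For $h\in\{1,r^2\}$, the pattern $S_h$ has $A=hI$, $d=g/h$, and $\|e\|^2=\xi-1$. It has $p=1/h$ and $\ell=\xi/h^2$.

Next, let $v=\xi_1-1$ and take $b$ from \eqref{e-b}. In the first case, let $\beta=(r-1)/(r+1)$; then $\beta\le v$, as this is equivalent to $r^2-4r-1\le0$. In the second case, let $\beta=v$. Set $A=\diag(1,r^2,1,r^2)$ and
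\begin{align*}
u&=\frac{(1,\sqrt r,0,0)}{\sqrt{r+1}}, & \bar d&=\frac{(I-rA^{-1})u}{2b},\\
e&=\frac{(0,0,\sqrt{v+\beta},\sqrt{v-\beta})}{\sqrt2}, & \tilde d&=\frac{(I+bA^{-1})e}{2b}.
\end{align*}
From $u^TA^{-1}u=1/r$ and $u^TAu=r^2-r+1$, we get
\[
u^T\bar d=0,\qquad 2b\,u^TA\bar d=4b^2\|\bar d\|_A^2=(r-1)^2 .
\]
We also have
\begin{equation}\label{e-moments}
e^TAe+(r-1)^2=b^2e^TA^{-1}e=b(2+v).
\end{equation}
In the first case, the first two expressions equal $(v(r^2+1)+(r-1)^2)/2$, and the last equality follows from $(1+v)(r-1)^2=4r$. In the second case, \eqref{e-moments} follows from $Ae=e$, $v=2/(b-1)$, and $(r-1)^2=2(b+1)$. Consequently,
\begin{align*}
g^TAd&=\frac{(r-1)^2+e^TAe+bv}{2b}=1+v=\|g\|^2,\\
g^Td&=e^T\tilde d=\frac{v+b\,e^TA^{-1}e}{2b}=\frac{1+v}b,\\
\|d\|_A^2&=\frac{(r-1)^2+e^TAe+2bv+b^2e^TA^{-1}e}{4b^2}=\frac{1+v}b,
\end{align*}
so this is a pattern. By the Cauchy--Schwarz inequality, $\|\tilde d\|^2\ge\xi_1^2/(b^2v)\ge\xi_1/r^2$. The last step uses $b=r$ in the first case, and $\xi_1/v=(b+1)/2$ and $2b\le r^2$ in the second.

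For $\vartheta\in[0,1]$, multiply these four vectors by $\sqrt\vartheta$ and append a fifth coordinate with $A_{55}=r^2$, $u_5=\sqrt{1-\vartheta}$, $\bar d_5=u_5/r^2$, and $e_5=\tilde d_5=0$. This gives a pattern $P_\vartheta$ with
\[
\|e\|^2=\vartheta(\xi_1-1),\qquad p=\frac{1-\vartheta}{r^2},\qquad \ell\ge\frac{\vartheta\xi_1}{r^2}.
\]

\emph{Step 2: repeating a pattern.} Let $Q=\lambda I$ with $\lambda\in\{\mu,L\}$, and let $N=2$. To use a pattern at $x$, choose an orthogonal $R$ with $Ru=x/\|x\|$, and prescribe
\[
H_x=\mu_\alpha RAR^T-\alpha I,\qquad e_{x,\pm}=\pm\lambda\|x\|Re .
\]
The vector $(\lambda\|x\|/\mu_\alpha)R(\bar d\pm\tilde d)$ satisfies \eqref{e-orth} for these data. It is therefore the step for the subspace that it spans with the sampled gradient. For either sign,
\begin{equation}\label{e-factor}
\Delta_{k+1}=(1-2\tau p+\tau^2\ell)\Delta_k,\qquad \tau=\eta\lambda/\mu_\alpha .
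\end{equation}

\emph{Step 3: divergence.} The pattern $P_1$ has $p=0$ and $\ell>0$, which proves (a).

For (b), modify the four-dimensional pattern by taking $v=\xi_2-1$, $\beta=0$, $b=r$, $\bar d=0$, and any unit vector $u$ supported on the first two coordinates. Now $e^TAe=r^2e^TA^{-1}e=r(2+v)$. The verification of \eqref{e-orth} in Step~1 thus applies with the terms $(r-1)^2$ deleted.

Let $H_x=Q=\mu_\alpha A-\alpha I$. Both eigenspaces of $A$ are two-dimensional, so $Qx=\|Qx\|Ru$ for some such $u$ and some orthogonal $R$ that commutes with $A$. We use the noise $\pm\|Qx\|Re$ and the step $\pm\|Qx\|R\tilde d/\mu_\alpha$. The step is orthogonal to $Qx$, so
\[
\Delta_{k+1}\ge\Delta_k+\frac{\eta^2\mu\|\tilde d\|^2}{2\mu_\alpha^2}\|Qw_k\|^2 .
\]
Together with \eqref{e-pl}, this proves (b).

\emph{Step 4: the rate.} Consider two patterns with $\|e\|^2=\xi-1$ and with parameters $(p,\ell)$ and $(p',\ell')$, where $p,p'\ge0$. If $\eta L/\mu_\alpha\ge2p/\ell$, the first pattern with $\lambda=L$ makes the factor in \eqref{e-factor} at least $1$. Otherwise, the second pattern with $\lambda=\mu$ makes it at least $1-4pp'/(\kappa\ell)$.

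If $\theta_1\le1/2$, we use $S_1$ and $S_{r^2}$, for which $4pp'/(\kappa\ell)=4/(\xi\kappa r^2)\le16\nu_1$. If $\theta_1>1/2$, we use $P_{\theta_1}$ twice. Then $\ell\ge\xi/(2r^2)$, so $4p^2/(\kappa\ell)\le8\nu_1$. This proves (c).

\emph{Step 5: the noise floor.} Let $B=\sigma^2/(2\mu(\xi_1-\xi))$, $\lambda=\mu$, and $\Delta_0=B$. At a point $x$ with $\Delta=\mu\|x\|^2/2\ge B$, use $P_\vartheta$ with $\vartheta=B/\Delta$. The noise variance is
\[
2\mu B(\xi_1-1)=\sigma^2+2\mu B(\xi-1)\le\sigma^2+(\xi-1)\|Qx\|^2,
\]
as required. Since $2\tau\le r^2$, the factor in \eqref{e-factor} is at least $\vartheta$. The next gap is thus again at least $B$, which proves (d).
\end{proof}

For $\sigma=0$, $\xi<\xi_1$, and $\nu_1\le1/32$, Theorems~\ref{t-main} and~\ref{t-lower}(c) show that the best constant step size needs
\[
\Theta\Big(\frac{\xi\kappa\kappa_\alpha}{(1-\theta_1)^2}\log\frac1\epsilon\Big)
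\]
iterations in the worst case to reach $\E\Delta_k\le\epsilon\Delta_0$, for $\epsilon\le1/4$. The implied constants are absolute. When $\theta_1\le1/2$, the lower bound holds for every subspace rule, because the step for $S_h$ does not depend on the subspace. At $\xi=\xi_1$, part (c) excludes any uniform rate. Part (d) matches the noise floor of Theorem~\ref{t-main} as $\eta\to0$, including its constant. In particular, reducing the step size alone does not remove the floor.

\subsection{Subspaces of Past Gradients}
The subspaces in Theorem~\ref{t-lower} are chosen adversarially. Our last result shows that the window rule has a threshold of the same order $\xi-1=\Theta(1/\kappa)$, uniformly in $m\ge2$.

\begin{theorem}\label{t-window}
Let $\alpha=\sigma=0$, $\kappa\ge54$, and $\xi\ge1+500/\kappa$. For every $\eta>0$, there is a $C_\eta>1$ with the following property. For all $m\ge2$ and $K\ge1$, there is an instance on which the rule \eqref{e-window} gives $\E\Delta_{2j}\ge C_\eta^j\Delta_0>0$ for $j\le K$.
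\end{theorem}
\begin{proof}
The iteration is invariant under scaling of the $f_i$, so let $L=3$ and $\mu=3/\kappa$. We apply Lemma~\ref{l-realize} with $Q=I$ and $N=3$. If $\eta\ge1$, use no noise and $H_x=I/3$. Then $w_{k+1}=(1-3\eta)w_k$, and we can take $C_\eta=4$.

Now let $\eta<1$. We prescribe data on the finite tree of possible iterates up to time $2K$. One coordinate is reserved for $w_0$, and a separate coordinate plane is reserved for each node at an odd time. At even times, use no noise and $H_x=2I$, so that $w_{k+1}=(1-\eta/2)w_k$.

At an odd time, the unit vector $a=w_k/\|w_k\|$ is therefore parallel to $g_{k-1}$ and lies in $\Range(V_k)$. We use coordinates with respect to $a$ and the two axes reserved for this node. Those axes are orthogonal to all earlier gradients. Put $\varepsilon=54/\kappa\le1$, and prescribe
\[
H_x=\begin{bmatrix}1&-1&0\\-1&2&0\\0&0&\varepsilon/9\end{bmatrix},\qquad
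g_k=\|w_k\|\begin{bmatrix}1\\t_1\\t_2\end{bmatrix},
\]
with $H_x$ equal to the identity on the orthogonal complement. The three values of $t=(t_1,t_2)$ are $(2\varepsilon,0)$ and $(-\varepsilon,\pm3\sqrt\varepsilon)$. The eigenvalues $(3\pm\sqrt5)/2$, $2\mu$, and $1$ lie in $(\mu,L)$. The noise has mean zero and relative variance $2\varepsilon^2+6\varepsilon\le432/\kappa<\xi-1$.

The step is
\[
d_k=\|w_k\|\begin{bmatrix}1+\zeta t_1\\ \zeta t_1\\ \zeta t_2\end{bmatrix},\qquad
\zeta=\frac{t_1+t_1^2+t_2^2}{t_1^2+\varepsilon t_2^2/9}>0 .
\]
Indeed, this vector lies in $\Span(a,g_k)$. Its residual is $\|w_k\|(0,\,1+t_1-\zeta t_1,\,t_2-\zeta\varepsilon t_2/9)$, which is orthogonal to $g_k$ and to all earlier gradients. The three values of $\zeta t_1$ are $1+2\varepsilon$ and, twice, $-(8+\varepsilon)/2$. Hence
\[
\E_ka^Td_k=\frac{\varepsilon-4}3\|w_k\|\le-\|w_k\| ,
\]
and Jensen's inequality gives $\E_k\|w_{k+1}\|^2\ge(1+\eta)^2\|w_k\|^2$. We can thus take $C_\eta=(1-\eta/2)^2(1+\eta)^2>1$.

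It remains to check that the nodes are distinct nonzero points, so that the prescriptions are consistent. The points $w_0$ and $w_1$ are distinct and have no component in any reserved plane. For a later node, the deepest plane in which it has a nonzero component is that of its latest strict ancestor at an odd time. This component is parallel to $t$, so it identifies the outcome at that ancestor. The two nodes that can share this information differ by the factor $1-\eta/2$. Lemma~\ref{l-realize} therefore applies.
\end{proof}

\section{Conclusions and Future Work}
We have characterized the worst-case behavior of stochastic Newton steps in subspaces that contain the current stochastic gradient. Under the assumptions of \cite{AdaSub}, a uniform linear rate holds exactly when $\xi<\xi_1$, and Theorem~\ref{t-main} gives that rate up to a constant. Accurate Lipschitz Hessians move the threshold to $\xi_2$, and sufficient regularization accommodates any $\xi$. The lower bounds also show that these assumptions alone cannot give the iteration a worst-case advantage over stochastic gradient descent, whose accelerated form needs $O(\xi\sqrt\kappa\log(1/\epsilon))$ iterations under strong growth \cite{Vaswani}.

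Several questions remain open. For the window rule, we have located $\xi-1$ at the threshold only up to a constant factor, and the window length in Theorem~\ref{t-memory} may be far from optimal. The components $f_i$ in our examples need not be convex, so convex components may allow more noise. Finally, our analysis keeps $\alpha$ constant, and the exact threshold is unknown when $\alpha$ is computed from the projected Hessian.

\begin{thebibliography}{12}

\bibitem{BBN}
Raghu Bollapragada, Richard~H. Byrd, and Jorge Nocedal.
\newblock Exact and inexact subsampled {N}ewton methods for optimization.
\newblock {\em IMA Journal of Numerical Analysis}, 39(2):545--578, 2019.

\bibitem{BCN}
L\'eon Bottou, Frank~E. Curtis, and Jorge Nocedal.
\newblock Optimization methods for large-scale machine learning.
\newblock {\em SIAM Review}, 60(2):223--311, 2018.

\bibitem{deKlerk}
Etienne de~Klerk, Fran\c{c}ois Glineur, and Adrien~B. Taylor.
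\newblock Worst-case convergence analysis of inexact gradient and {N}ewton methods through semidefinite programming performance estimation.
\newblock {\em SIAM Journal on Optimization}, 30(3):2053--2082, 2020.

\bibitem{DroriTeboulle}
Yoel Drori and Marc Teboulle.
\newblock Performance of first-order methods for smooth convex minimization: A novel approach.
\newblock {\em Mathematical Programming}, 145:451--482, 2014.

\bibitem{Faw}
Matthew Faw, Litu Rout, Constantine Caramanis, and Sanjay Shakkottai.
\newblock Beyond uniform smoothness: A stopped analysis of adaptive {SGD}.
\newblock arXiv:2302.06570, 2023.

\bibitem{AdaSub}
Jo\~ao Victor Galv\~ao da~Mata and Martin~S. Andersen.
\newblock Ada{S}ub: Stochastic optimization using second-order information in low-dimensional subspaces.
\newblock arXiv:2310.20060, 2023.

\bibitem{LapucciPucci}
Matteo Lapucci and Davide Pucci.
\newblock Convergence conditions for stochastic line search based optimization of over-parametrized models.
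\newblock arXiv:2408.03199, 2024.

\bibitem{LiOrabona}
Xiaoyu Li and Francesco Orabona.
\newblock On the convergence of stochastic gradient descent with adaptive stepsizes.
\newblock In {\em AISTATS}, 2019.

\bibitem{Martens}
James Martens.
\newblock Deep learning via {H}essian-free optimization.
\newblock In {\em ICML}, 2010.

\bibitem{Meng}
Si~Yi Meng, Sharan Vaswani, Issam Laradji, Mark Schmidt, and Simon Lacoste-Julien.
\newblock Fast and furious convergence: Stochastic second-order methods under interpolation.
\newblock In {\em AISTATS}, 2020.

\bibitem{Tatzel}
Lukas Tatzel, B\'alint Mucs\'anyi, Osane Hackel, and Philipp Hennig.
\newblock Debiasing mini-batch quadratics for applications in deep learning.
\newblock arXiv:2410.14325, 2024.

\bibitem{Vaswani}
Sharan Vaswani, Francis Bach, and Mark Schmidt.
\newblock Fast and faster convergence of {SGD} for over-parameterized models and an accelerated perceptron.
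\newblock In {\em AISTATS}, 2019.

\end{thebibliography}

\end{document}
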